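\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Error Bound for Deconfounding Point Process Networks with Hidden Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of point processes are seldom observed in full, and the missing nodes confound the interactions among the recorded ones. Wang and Shojaie proposed the \textit{hp-trim} estimator for this problem and stated a bound on its $\ell_1$ error. We give a short proof of their bound whose only outside ingredient is the Azuma--Hoeffding inequality. The proof yields a smaller failure probability and needs no growth condition on the dimension or the sparsity. It requires that the observed network have an edge and that the transition kernels have nonzero total mass, as positive kernels do. The original statement omits these two conditions, and we show that it is false if either is dropped.
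\end{abstract}

\section{Introduction}\label{sec:intro}

A recording of neuronal spikes covers only a small part of the underlying network. Two recorded neurons may therefore appear to interact merely because they share an unrecorded input. For independent observations, \citet{cevid} reduce such confounding by shrinking the large singular values of the design before applying the lasso. \citet{ws}, hereafter WS, adapt this method to the Hawkes process. Their main result, Theorem~1, bounds the $\ell_1$ error of the resulting estimator uniformly in the number of hidden nodes.

The argument of WS, which is the only one we know, has three parts. The first is a lasso analysis over a cone, following \citet[Theorem~2]{cevid}. The second is a lower bound on the smallest eigenvalue $\gamma_{\min}$ of the Gram matrix. This is imported from \citet{wks}, and rests on spectral density estimates and on concentration under weak dependence \citep{chen}. The third is a coordinatewise bound on the transformed noise, attributed to a martingale inequality of \citet{vdg}. However, that inequality does not apply here: the transformation depends on the whole sample, and the noise contains a confounding residual that is not a martingale difference. \citet{cevid} do not face this difficulty, because their noise is independent of their design.

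In this paper, we prove the bound without the cone, the lower bound on $\gamma_{\min}$, or the coordinatewise noise bound. Completing a square reduces the problem to the \textit{Euclidean} norm of the transformed noise, for which the dependence of the transformation on the data is harmless. This step loses a factor $p^2$, where $p$ is the number of observed nodes. But the Gram matrix contains an intercept and the covariates have nonzero means, so $\gamma_{\min}$ is at most of order $1/p+T^{-2/5}$ for a sample of length $T$. The factor $\gamma_{\min}^{-2}$ already present in the theorem turns out to cover the loss.

The tools are familiar. We start from the basic inequality for the lasso \citep{bvdg} and use the comparison of empirical and population norms that is standard for least squares. Our concentration bound is an instance of the coupling method for martingale differences \citep{chazottes,paulin,kr}; see \citet{pandit} for related work on Bernoulli autoregressions. Our variance bound is a time-domain form of the spectral bounds in \citet{basu} and \citet{wks}. We prove both bounds directly.

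\section{The Hawkes Process with Hidden Nodes}\label{sec:model}

WS introduce the Hawkes process in continuous time, but define their data, estimator and Gram matrix at the times $1,\dots,T$. We work on this grid, with the increment $dt$ as the unit of time. No network with an interaction is lost by doing so, since in continuous time their assumption of bounded intensities forces all transfer functions to vanish (Appendix~\ref{sec:details}).

Let $Y_j(t)\in\{0,1\}$ indicate an event of node $j\in\{1,\dots,p+q\}$ at time $t\in\mathbb Z$. As usual for discrete-time Hawkes processes \citep{ost}, given the past, the nodes fire independently with probabilities
\begin{equation}\label{eq:model}
\lambda_j(t)=\mu_j+\sum_{k=1}^{p+q}\beta_{jk}x_k(t),
\qquad
x_k(t)=\sum_{u\ge1}\kappa_k(u)Y_k(t-u).
\end{equation}
The process is stationary. The coefficients $\beta_{jk}$ and the \textit{transition kernels} $\kappa_k$ may take either sign, and the kernels may have unbounded support.

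Only the first $p$ nodes are observed. Write $\bm x=(x_1,\dots,x_p)^\top$, $\bm z=(x_{p+1},\dots,x_{p+q})^\top$ and $\epsilon_j(t)=Y_j(t)-\lambda_j(t)$. Splitting the coefficients of a node $i\le p$ accordingly gives
\[
Y_i(t)=\mu_i+\bm x^\top(t)\bm\beta_i+\bm z^\top(t)\bm\delta_i+\epsilon_i(t).
\]
The \textit{confounding bias} $\bm b_i\in\mathbb R^p$ is defined by
\begin{equation}\label{eq:b}
\Cov\left(\bm x(t),\ \bm z^\top(t)\bm\delta_i-\bm x^\top(t)\bm b_i\right)=0 .
\end{equation}

\section{The hp-trim Estimator}\label{sec:estimator}

Let $X\in\mathbb R^{T\times p}$ have rows $\bm x^\top(t)$, and let $Y_i=(Y_i(1),\dots,Y_i(T))^\top$. For $f,g\in\mathbb R^T$, put $\langle f,g\rangle_T=f^\top g/T$, with norm $\|\cdot\|_T$. As in WS, let
\[
Q=\frac1T(\one\ \ X)^\top(\one\ \ X),\qquad
\gamma_{\min}=\Lambda_{\min}(Q),\qquad
s^*=\max_{i\le p}\|\bm\beta_i\|_0 ,
\]
where $\Lambda_{\min}$ and $\Lambda_{\max}$ denote extreme eigenvalues. Note that $\gamma_{\min}\le Q_{11}=1$. The bounds below are read as infinite when $\gamma_{\min}=0$, so we may suppose that $\gamma_{\min}>0$.

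To accommodate the intercept, let $X_0$ be either $(\one\ \ X)$ or the column-centered version of $X$. The first choice is implicit in the proof of WS. With the second, \eqref{eq:lasso} below is their displayed criterion applied to centered covariates. We treat both; Appendix~\ref{sec:details} explains why some such choice is needed.

Given the thin singular value decomposition $X_0=U\,\mathrm{diag}(d_k)V^\top$, the \textit{spectral transformation} is
\[
F=U\,\mathrm{diag}(\tilde d_k/d_k)\,U^\top,\qquad \widetilde X=FX .
\]
The proof of WS requires that $F$ preserve the smallest singular value. We ask only that $\min_k\tilde d_k\ge\min_k d_k$, and allow the $\tilde d_k$ to depend on the data in any way. This covers $\tilde d_k=\min(\tau,d_k)$ for every $\tau\ge\min_kd_k$, and in particular the trim transformation, where $\tau$ is the median. The estimator is
\begin{equation}\label{eq:lasso}
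(\widehat\mu_i,\widehat{\bm\beta}_i)\in\arg\min_{\mu,\bm\beta}
\left\{\|F(Y_i-\mu\one-X\bm\beta)\|_T^2+\lambda\|\bm\beta\|_1\right\}.
\end{equation}

Let $P$ be the orthogonal projection onto the column space of $(\one\ \ X)$. We use only three properties of $F$:
\begin{equation}\label{eq:F}
F=FP,\qquad \Lambda_{\max}(F)\ge1,\qquad
\|F(a\one+Xh)\|_T^2\ge\gamma_{\min}\|h\|_2^2\quad\text{for all }a,h .
\end{equation}
These are immediate when $X_0=(\one\ \ X)$. For the centered design, the last one follows from $F\one=0$ and $\|X_0h\|_T^2\ge\gamma_{\min}\|h\|_2^2$, which holds because $X_0h$ differs from $Xh$ by a multiple of $\one$.

\section{Theoretical Properties}\label{sec:theory}

We first state the four assumptions of WS in the present notation. Proofs of the results are in Appendix~\ref{sec:proofs}. Let $\Omega_{jk}=|\beta_{jk}|\,\|\kappa_k\|_1$ for $1\le j,k\le p+q$.

\begin{Assumption}\label{a1}
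$\|\Omega\|_{\op}\le\gamma_\Omega<1$.
\end{Assumption}

\begin{Assumption}\label{a2}
$0<\lambda_{\min}\le\lambda_j(t)\le\lambda_{\max}<1$ for all $j$ and $t$.
\end{Assumption}

The intensities are probabilities per increment $dt$. Thus $\lambda_{\max}<1$ expresses a finite bound on the firing rate when the increment is small.

\begin{Assumption}\label{a3}
$\|\kappa_j\|_1\le K$ for all $j$, where $K\ge1$.
\end{Assumption}

\begin{Assumption}\label{a4}
$\sum_k\Omega_{jk}\le\rho_r<1$ for all $j$.
\end{Assumption}

WS also bound the column sums of $\Omega$, which we do not need. Their constants depend on the model parameters and the kernels. Ours depend only on $\gamma_\Omega,\lambda_{\min},\lambda_{\max},K$ and
\[
k_0=\min_{j\le p}\ \min\Big\{\Big|\sum_{u\ge1}\kappa_j(u)\Big|,\ \|\kappa_j\|_2\Big\}.
\]
This number is positive exactly when each observed kernel has nonzero total mass. That is the case for the exponential kernel used by WS, and for the positive kernels assumed by \citet{wks}.

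\begin{Theorem}\label{thm}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold, that $k_0>0$, and that $s^*\ge1$. Fix any $c_0>0$ and take $\lambda=c_0\Lambda_{\max}^2(F)T^{-2/5}$. Then, for all $p$, $q$ and $T$, with probability at least $1-18p^2\exp(-c_2T^{1/5})$,
\begin{equation}\label{eq:main}
\|\bm\beta_i-\widehat{\bm\beta}_i\|_1\le
C_1\Lambda_{\max}^2(F)\frac{s^*}{\gamma_{\min}^2}T^{-2/5}
+C_2\Lambda_{\max}^{-2}(F)T^{-3/5}\|\widetilde X\bm b_i\|_2^2,
\qquad 1\le i\le p.
\end{equation}
Here $c_2=(1-\gamma_\Omega)^2/(2K^4)$, $C_2=3/c_0$, and $C_1$ depends only on $c_0,\gamma_\Omega,\lambda_{\min},\lambda_{\max},K,k_0$. If $s^*=0$, the same holds with $s^*$ replaced by $1$.
\end{Theorem}

Inequality \eqref{eq:main} is the bound in Theorem~1 of WS. The failure probability is smaller by a factor of order $T$, and their condition $\log p\vee(s^*)^{1/2}=o(T^{1/5})$ is not required. They do not list the conditions $k_0>0$ and $s^*\ge1$. The next result, which plays no part in the proof of Theorem~\ref{thm}, shows that neither can be removed.

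\begin{Proposition}\label{prop}
Let $p=\lfloor T^{4/5}\rfloor$, $q=0$ and $\mu_j=1/2$. Let $\kappa_j(1)=2$, $\kappa_j(2)=2\zeta$ and $\kappa_j(u)=0$ for $u>2$. Take $\tilde d_k=\min(\tau,d_k)$ with $\tau=\min_kd_k$, and $\lambda=O(T^{-2/5})$. Consider either of the following cases:
\begin{itemize}
\item[(a)] $\zeta=-1$, the only nonzero coefficient is $\beta_{11}=T^{-2}$, and $X_0$ is either design;
\item[(b)] $\zeta=1$, all coefficients vanish, and $X_0$ is the centered design.
\end{itemize}
Then $\max_i\|\bm\beta_i-\widehat{\bm\beta}_i\|_1\ge T^{-1/5}/10$ with probability tending to one. For fixed $C_1$ and $C_2$, the right side of \eqref{eq:main} is $O_P(T^{-2/5})$ in case (a) and zero in case (b).
\end{Proposition}

Both cases satisfy Assumptions~\ref{a1}--\ref{a4} with fixed constants for large $T$, together with the column bound and the growth condition of WS. Case (a) has $k_0=0$ and $s^*=1$, while case (b) has $k_0>0$ and $s^*=0$.

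\section{Discussion}\label{sec:discussion}

We derived the error bound for hp-trim from a single event, on which all sample second moments are within $T^{-2/5}$ of their expectations. The proof also clarifies the scope of the bound. On that event $\gamma_{\min}\le C(1/p+T^{-2/5})$, so the first term of \eqref{eq:main} can tend to zero only if $p=o(T^{1/5})$. Nor can $\gamma_{\min}$ simply be replaced by the smallest eigenvalue of the sample covariance matrix. In case (b) of Proposition~\ref{prop} that eigenvalue tends to $2$, and yet the error is much larger than $T^{-2/5}$.

Proposition~\ref{prop} uses the lowest admissible threshold, and makes no claim about the median threshold in particular. Continuous-time processes with unbounded intensities lie outside the assumptions of WS and are not treated here. The truncation methods of \citet{baars} may be useful for such an extension.

\appendix

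\section{Additional Details on the Setting}\label{sec:details}

\noindent\textbf{Continuous time.}
Consider a stationary linear Hawkes process in continuous time whose intensities all lie in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. Suppose a transfer function $\omega_{ij}=\beta_{ij}\kappa_j$ is not almost everywhere zero. Then $\omega_{ij}$ or $-\omega_{ij}$ exceeds some $c>0$ on a set $I\subset(0,t)$ of positive measure. Given the past at time $0$, the intensity bounds make the law on $[0,t)$ equivalent to a Poisson law. Hence, with positive probability, there is no event in $[0,t)$. Also with positive probability, there are exactly $n$ events, all of node $j$ and at times in $t-I$. The resulting values of $\lambda_i(t)$ differ by at least $nc$, which is impossible for $n>\lambda_{\max}/c$. The restrictiveness of bounded intensities for linear dynamics is also noted by \citet{baars}.

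\medskip
\noindent\textbf{The intercept.}
The criterion displayed in WS leaves the intercept untransformed, whereas their proof includes it in the transformed design. Without centering, the displayed version is inconsistent even for $p=1$ and $q=0$. The trim transformation is then the projection onto $X$, so $FY_1=\widehat vX$ with $\widehat v=X^\top Y_1/X^\top X$. The fitted slope is $\widehat v+O_P(\lambda)$, which converges to $\beta_{11}+\mu_1\E x_1/\E x_1^2$.

\section{Proof of Main Results}\label{sec:proofs}

We begin with two lemmas. The first is deterministic. For a node $i\le p$ and $a\in\mathbb R$, write $R_a=Y_i-a\one-X\bm\beta_i$.

\begin{Lemma}\label{lem:lasso}
For all $\lambda>0$ and $a\in\mathbb R$,
\[
\lambda\|\widehat{\bm\beta}_i-\bm\beta_i\|_1\le B^2,
\qquad\text{where}\quad B=\lambda\sqrt{s^*/\gamma_{\min}}+\|FR_a\|_T .
\]
\end{Lemma}

\begin{proof}
Put $h=\widehat{\bm\beta}_i-\bm\beta_i$ and $g=F\{(\widehat\mu_i-a)\one+Xh\}$. Comparing the minimizer in \eqref{eq:lasso} with $(a,\bm\beta_i)$ gives
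\[
\|FR_a-g\|_T^2+\lambda\|\widehat{\bm\beta}_i\|_1\le\|FR_a\|_T^2+\lambda\|\bm\beta_i\|_1 .
\]
If $S$ is the support of $\bm\beta_i$, then $\|\widehat{\bm\beta}_i\|_1-\|\bm\beta_i\|_1\ge\|h\|_1-2\|h_S\|_1$. Moreover, $\|h_S\|_1\le\sqrt{s^*/\gamma_{\min}}\,\|g\|_T$ by \eqref{eq:F}. Hence $\lambda\|h\|_1\le2B\|g\|_T-\|g\|_T^2\le B^2$.
\end{proof}

For the second lemma, regard the whole process $Y$, including the hidden nodes, as an array indexed by \textit{sites} $\ell=(j,t)$. We use the Azuma--Hoeffding inequality in the following form \citep[see][Theorem~4.1]{kr}: if each martingale difference $D_\ell$ lies in a predictable interval of deterministic length $v_\ell$, then $\mathbb P(|\sum_\ell D_\ell|>r)\le2\exp(-2r^2/\|v\|_2^2)$.

\begin{Lemma}\label{lem:prob}
Let $c$ be an absolutely summable array indexed by sites.
\begin{itemize}
\item[(i)] $\frac14\lambda_{\min}(1-\lambda_{\max})\|c\|_2^2\le\Var(c^\top Y)\le(1-\gamma_\Omega)^{-2}\|c\|_2^2$.
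\item[(ii)] If $c\ge0$ and $|\phi(y)-\phi(y')|\le\sum_\ell c_\ell|y_\ell-y'_\ell|$ for all binary arrays $y,y'$, then
\[
\mathbb P\left(|\phi(Y)-\E\phi(Y)|>r\right)\le2\exp\left\{-2(1-\gamma_\Omega)^2r^2/\|c\|_2^2\right\},\qquad r>0.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
Let $A_{(j,t),(k,s)}=\beta_{jk}\kappa_k(t-s)$ for $s<t$, and zero otherwise. Let $|A|$ be its entrywise absolute value. The $(j,k)$ block of either operator is a convolution with norm at most $\Omega_{jk}$. Thus both operators have norm at most $\gamma_\Omega$ on $\ell_2$ and at most $\rho_r$ on $\ell_\infty$. Their transposes have norm at most $\rho_r$ on $\ell_1$.

(i) By \eqref{eq:model}, $(I-A)(Y-\E Y)=\epsilon$. Therefore $c^\top(Y-\E Y)=w^\top\epsilon$, where $w=(I-A^\top)^{-1}c$ is summable and $\|c\|_2/2\le\|w\|_2\le\|c\|_2/(1-\gamma_\Omega)$. The claim follows because the entries of $\epsilon$ are uncorrelated, with variances between $\lambda_{\min}(1-\lambda_{\max})$ and $1$.

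(ii) Order the sites by time and then by node. Take two histories up to and including a site $\ell$, and let $d$ be the indicator array of the sites where they differ. Continue both by the rule $Y_j(t)=\one\{U_j(t)\le\lambda_j(t)\}$, using the same independent uniform variables $U_j(t)$. At a later site, the probability of disagreement is the expected absolute difference of the two intensities. The array $\pi$ of disagreement probabilities therefore satisfies $\pi\le d+|A|\pi$, and iteration gives $\pi\le(I-|A|)^{-1}d$. So the two conditional means of $\phi(Y)$ differ by at most
\[
c^\top\pi\le v^\top d,\qquad v=(I-|A|^\top)^{-1}c .
\]
Histories differing only at $\ell$ show that the increment at $\ell$ of the Doob martingale of $\phi(Y)$ lies in a predictable interval of length $v_\ell$. Arbitrary histories show that the martingale at $\ell$ is within $\sum_{\ell'\le\ell}v_{\ell'}$ of $\E\phi(Y)$. Since $v$ is summable, the martingale tends to $\E\phi(Y)$ as $\ell\to-\infty$, and it tends to $\phi(Y)$ as $\ell\to\infty$. Apply the Azuma--Hoeffding inequality on finite stretches, pass to the limit, and use $\|v\|_2\le\|c\|_2/(1-\gamma_\Omega)$.
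\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm}}:
Write $\Lambda=\Lambda_{\max}(F)$. The letter $C$ denotes constants that depend only on $\gamma_\Omega,\lambda_{\min},\lambda_{\max},K,k_0$.

\medskip
\noindent\textit{Step 1: Sample moments.}
Let $\bm u(t)\in\mathbb R^{2p+1}$ list the constant $1$ and the variables $x_j(t)-\E x_j(t)$ and $Y_j(t)-\E Y_j(t)$ for $j\le p$. Put $\widehat\Gamma=T^{-1}\sum_{t=1}^T\bm u(t)\bm u^\top(t)$ and $\Gamma=\E\widehat\Gamma$.

Each coordinate of $\bm u$ is bounded by $K$. Up to an additive constant, it is a time-invariant linear filter of $Y$ whose weights have $\ell_1$ norm at most $K$. A product of two coordinates changes by at most $K$ times the sum of their absolute changes. Hence each entry of $\widehat\Gamma$ satisfies the hypothesis of Lemma~\ref{lem:prob}(ii) with $\|c\|_1\le2K^2$ and $\|c\|_\infty\le2K^2/T$, so that $\|c\|_2^2\le4K^4/T$. There are at most $9p^2$ entries, so the event
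\[
\max_{j,k}|\widehat\Gamma_{jk}-\Gamma_{jk}|\le T^{-2/5}
\]
has probability at least $1-18p^2\exp(-c_2T^{1/5})$. The rest of the proof is deterministic and takes place on this event.

The $2p$ centered coordinates of $\bm u(t)$ involve disjoint sets of sites. Lemma~\ref{lem:prob}(i) therefore gives
\[
\Lambda_{\min}(\Gamma)\ge\sigma:=\tfrac14\lambda_{\min}(1-\lambda_{\max})\min(1,k_0^2).
\]
For linear combinations $f=\alpha^\top\bm u$ and $g=\theta^\top\bm u$, let $\langle f,g\rangle=\alpha^\top\Gamma\theta$ be the population inner product, with norm $\|\cdot\|$. Their values at times $1,\dots,T$ satisfy $\langle f,g\rangle_T=\alpha^\top\widehat\Gamma\theta$. Thus, simultaneously for all such $f$ and $g$,
\begin{equation}\label{eq:compare}
|\langle f,g\rangle_T-\langle f,g\rangle|\le T^{-2/5}\|\alpha\|_1\|\theta\|_1\le\eta\|f\|\|g\|,
\qquad \eta:=3pT^{-2/5}/\sigma .
\end{equation}

\medskip
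\noindent\textit{Step 2: An upper bound on $\gamma_{\min}$.}
Let $\bm m=\E\bm x(t)$. Since $m_j=\E Y_j(t)\sum_u\kappa_j(u)$, we have $\|\bm m\|_2^2\ge pk_0^2\lambda_{\min}^2$. The centered function $f=\bm m^\top\bm x-\|\bm m\|_2^2$ has intercept $-\|\bm m\|_2^2$. The definition of $\gamma_{\min}$, \eqref{eq:compare} and Lemma~\ref{lem:prob}(i) give, in turn,
\[
\gamma_{\min}\|\bm m\|_2^4\le\|f\|_T^2\le(1+\eta)\|f\|^2\le C(1+\eta)\|\bm m\|_2^2 .
\]
Hence $\gamma_{\min}\le C(1+\eta)/p$, which we rewrite as
\begin{equation}\label{eq:gamma}
\frac{\eta}{1+\eta}\le\frac{CT^{-2/5}}{\gamma_{\min}} .
\end{equation}

\medskip
\noindent\textit{Step 3: The transformed residual.}
We claim that, for each $i\le p$, some $a$ satisfies
\begin{equation}\label{eq:resid}
\|FR_a\|_T\le\|\widetilde X\bm b_i\|_T+6\Lambda\frac{\eta}{1+\eta}.
\end{equation}
If $\eta>1/2$, take $a=0$: the entries of $R_0$ are at most $1+\rho_r$ in absolute value, so $\|FR_0\|_T\le2\Lambda$.

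If $\eta\le1/2$, choose $a$ so that $\nu=Y_i-a-\bm x^\top(\bm\beta_i+\bm b_i)$ has mean zero. By \eqref{eq:b}, and because $\epsilon_i(t)$ is uncorrelated with the past, $\nu$ is orthogonal to $1$ and $\bm x$ in the population inner product. In particular, $\|\nu\|\le\|Y_i\|\le1$. Let $f$ be the sample least squares fit of $\nu$ on $1$ and $\bm x$, so that its vector of values is $P\nu$. Since $\langle f,\nu\rangle=0$, two applications of \eqref{eq:compare} yield
\[
\|f\|_T^2=\langle f,\nu\rangle_T\le\eta\|f\|\le\sqrt2\,\eta\|f\|_T .
\]
Thus $\|F\nu\|_T=\|FP\nu\|_T\le\sqrt2\,\Lambda\eta$. As $R_a=X\bm b_i+\nu$, this proves \eqref{eq:resid}.

\medskip
\noindent\textit{Step 4: Conclusion.}
Insert \eqref{eq:resid} and \eqref{eq:gamma} into Lemma~\ref{lem:lasso}. For every $\lambda>0$ and $i\le p$,
\[
\|\widehat{\bm\beta}_i-\bm\beta_i\|_1\le
\frac{3\lambda s^*}{\gamma_{\min}}
+\frac{C\Lambda^2T^{-4/5}}{\lambda\gamma_{\min}^2}
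+\frac{3\|\widetilde X\bm b_i\|_2^2}{\lambda T}.
\]
Now set $\lambda=c_0\Lambda^2T^{-2/5}$. The last term becomes the second term of \eqref{eq:main}. Since $\gamma_{\min}\le1\le\Lambda$, the other two sum to at most $(3c_0+C/c_0)\Lambda^2(s^*\vee1)\gamma_{\min}^{-2}T^{-2/5}$. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop}}:
The example combines two known phenomena. Equalizing the singular values turns the lasso into thresholded least squares \citep{jia,rohe}, and the bias of least squares in an autoregression grows with the dimension \citep{abadir}.

Changing $\beta_{11}$ from $T^{-2}$ to $0$ changes one intensity by at most $2T^{-2}$. It therefore changes the law of $\{Y(t):-1\le t\le T\}$ by $O(1/T)$ in total variation. So in both cases we may take the variables $\xi_j(t)=2Y_j(t)-1$ to be independent random signs. The centered covariates are then $x_j^\circ(t)=\xi_j(t-1)+\zeta\xi_j(t-2)$.

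Let $\widehat\Sigma=2I+\Delta$ be the sample covariance matrix of $\bm x$, and let $W_{jk}$ be the sample covariance of $x_j$ and $Y_k$, both with divisor $T$. Since $X_0^\top F^2X_0=\tau^2I$, the vector $\widehat{\bm\beta}_i$ is the $i$th column of $\widehat\Sigma^{-1}W$, soft-thresholded at $\lambda T/(2\tau^2)$.

For $n\ge p$ independent, centered, isotropic vectors in $\mathbb R^p$ with bounded sub-Gaussian norm, the sample second moment matrix is within $O_P(\sqrt{p/n})$ of $I$ in operator norm \citep[Theorem~4.6.1]{versh}. Apply this to $\bm x^\circ(t)/\sqrt2$ for even and odd $t$ separately. The sample mean of $\bm x^\circ$ has squared norm $O_P(p/T)$, so $\|\Delta\|_{\op}=o_P(1)$. Hence $\tau^2/T\to2$ in probability for the centered design. In case (a), the column sums of $X$ telescope, so $\|Q-\mathrm{diag}(1,2I)\|_{\op}=o_P(1)$ and $\gamma_{\min}\to1$. For the design $(\one\ \ X)$ we have $\tau^2/T=\gamma_{\min}$. The soft threshold is thus $O_P(T^{-2/5})$ in all cases. Since $\Lambda_{\max}(F)=1$ and $\bm b_i=0$, the assertions about the right side of \eqref{eq:main} also follow.

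Each entry of $\Delta$ or $W$ is an average of bounded, centered, $2$-dependent variables, minus a product of two such averages. The entries therefore have $L^4$ norm $O(T^{-1/2})$, and the subtracted products have $L^2$ norm $O(T^{-1})$. For $j\ne k$, independence of the nodes gives
\[
\E\left\{x_j^\circ(t)x_k^\circ(t)\,x_j^\circ(t')\xi_k(t')\right\}=\zeta\,\one\{t'=t-1\},
\]
so $\E(\Delta_{jk}W_{jk})=\zeta/(2T)+O(T^{-3/2})$. Terms of $\tr(\Delta W)=\sum_{j,k}\Delta_{jk}W_{jk}$ with disjoint index pairs are independent, so this sum has variance $O(p^3/T^2)$. Consequently,
\[
\tr(\Delta W)=\{\zeta/2+o_P(1)\}\,p^2/T .
\]
The moment bounds also show that $\tr\,W$ and the Frobenius norms of $\Delta$ and $W$ are $O_P(p/\sqrt T)$. In particular, $\tr\,W$ and $\tr(\widehat\Sigma^{-1}\Delta^2W)$ are both $o_P(p^2/T)$. The identity $\widehat\Sigma^{-1}=\frac12I-\frac14\Delta+\frac14\widehat\Sigma^{-1}\Delta^2$ now yields
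\[
\tr(\widehat\Sigma^{-1}W)=\{-\zeta/8+o_P(1)\}\,p^2/T .
\]
With probability tending to one, some diagonal entry of $\widehat\Sigma^{-1}W$ thus exceeds $T^{-1/5}/9$ in absolute value. Soft-thresholding changes it by $O_P(T^{-2/5})$, and the true coefficient is at most $T^{-2}$. This proves the claim. \qed

\end{document}
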